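\documentclass[10pt,twocolumn,aps,pra]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{obs}{Observation}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\PM}{\Pi_{\mathcal{M}}}
\newcommand{\Pa}{\mathrm{Pa}}

\begin{document}
\title{Indistinguishability of causal structures without adhesivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the theorem of Budroni, Miklin, and Chaves on which causal structures can be falsified from a restricted family of marginals. The argument takes a distribution of largest entropy with the given marginals and perturbs four of its probabilities. It needs no adhesive extensions, no induction, and no theory of acyclic hypergraphs. Together with a converse that uses a single coin, it yields an exact criterion: a causal structure cannot be falsified if and only if each of its independence relations is a separation in the 2-section of the marginal scenario. The three cases of the theorem follow directly.
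\end{abstract}
\maketitle

\section{Introduction}

Variables that belong to one system often cannot be recorded together. Quantum observables may be incompatible, and statistical tables may come from separate surveys. A causal hypothesis about the whole system must then be tested on marginals, and it is natural to ask beforehand whether any outcome of the test could refute it.

Budroni, Miklin, and Chaves addressed this question in the main theorem of Ref.~\cite{BMC} (Th.~4 there). They compare the independence relations of the causal structure with those of the acyclic hypergraphs that extend the marginal scenario. Their proof rests on Vorob'ev's extension theorem \cite{Vorobev}. One orders the cliques of a triangulation by the running intersection property, glues their marginals inductively by adhesivity \cite{Matus}, and identifies the successive overlaps with the minimal separators in order to obtain the Markov property. We know of no later proof of their theorem.

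A different way to extend marginals is to maximize entropy. Its connection with Markov properties is classical in the theory of contingency tables \cite{Good,DLS,Lauritzen}. The work closest to ours is the maximum entropy method for information inequalities, as presented by Csirmaz \cite[Lemma~40]{Csirmaz} (see also \cite[Lemma~1]{CC}). There the maximizer is shown to be conditionally independent across every partition that separates the prescribed marginals, because its entropy could otherwise be raised. We borrow this statement and this strategy. To raise the entropy we use the standard $2\times2$ move on contingency tables \cite{DS,KRS}, so that only the derivative of $p\log p$ is required.

Our contribution is to show that this one step replaces the whole construction behind the theorem of Ref.~\cite{BMC}, and that the condition it gives is also necessary. All steps are proved below.

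\section{Summary of the results}

The theorem concerns marginals of a joint distribution. An extension therefore exists from the start, and the only task is to select a good one. Acyclicity plays no role in this selection. We show that a set of independence relations is compatible with the marginals of every distribution precisely when each relation is a separation in the graph that joins jointly measurable variables (Th.~\ref{th:crit}). The theorem of Ref.~\cite{BMC} (Th.~\ref{th:main} here) then follows because adding edges to a graph creates no new separations.

In two of its three cases, that theorem says that the marginals \emph{can} conflict with the causal structure, which Ref.~\cite{BMC} treats as evident. Our criterion tells exactly when they do.

Sec.~\ref{sec:pre} fixes the notation. Secs.~\ref{sec:crit} and \ref{sec:main} contain the complete proof. Sec.~\ref{sec:ex}, which the proof does not use, examines when ``can'' may be strengthened to ``always''. We conclude in Sec.~\ref{sec:concl}.

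\section{Preliminary notions}\label{sec:pre}

\subsection{Causal structures}

Let $X_1,\ldots,X_n$ take values in finite alphabets, each containing $0$ and $1$. Countable alphabets are treated after Th.~\ref{th:crit}. For disjoint $A,B,C\subseteq[n]=\{1,\ldots,n\}$, a distribution $P$ satisfies the relation $(A\perp B|C)$ if
\begin{equation}\label{eq:ci}
P(x_A,x_B,x_C)P(x_C)=P(x_A,x_C)P(x_B,x_C)
\end{equation}
for all values of the arguments.

A \emph{causal structure} is a graph $\cG$ on $[n]$, either undirected (a Markov random field, MRF) or directed and acyclic (a DAG, describing a Bayesian network). The set $\cI(\cG)$ consists of the relations $(A\perp B|C)$ such that $C$ blocks every path from $A$ to $B$. In an undirected graph, a path is blocked if it meets $C$. In a DAG, it is blocked if it has a noncollider in $C$, or a collider $\to z\leftarrow$ such that neither $z$ nor any descendant of $z$ is in $C$. A distribution \emph{satisfies} $\cG$ if it satisfies all of $\cI(\cG)$.

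\subsection{Marginal scenarios and hypergraphs}

A \emph{marginal scenario} is a hypergraph $\cM$ whose hyperedges, the jointly measurable sets, cover $[n]$. Its \emph{2-section} $[\cM]_2$ joins two nodes when they share a hyperedge. We write $\cI(\cM)=\cI([\cM]_2)$, and likewise for other hypergraphs.

A set $\cJ$ of relations is \emph{falsifiable} from $\cM$ if there is a joint distribution $P$ such that no distribution with the same marginals on $\cM$ satisfies $\cJ$. We call $\cG$ falsifiable if $\cI(\cG)$ is.

A graph is \emph{chordal} if each cycle of length at least four has a chord. The \emph{acyclic extensions} $\{\cT_i\}$ of $\cM$ are the hypergraphs of maximal cliques of the chordal graphs on $[n]$ that contain $[\cM]_2$. Every path in $[\cM]_2$ is a path in $[\cT_i]_2$, so
\begin{equation}\label{eq:mono}
\cI(\cT_i)\subseteq\cI(\cM)\quad\text{for all }i.
\end{equation}
This is the only general fact about the $\cT_i$ that the proof uses.

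\subsection{Entropic cone}

Let $\Gamma^*$ be the closure of the set of entropy vectors $(H(X_S))_{S\subseteq[n]}$, taken over all finite alphabets, and let $\Gamma\supseteq\Gamma^*$ be the Shannon cone. The map $\PM$ keeps the coordinates $S$ contained in a hyperedge of $\cM$. The subspace $L_\cJ$ is defined by $I(A:B|C)=0$ for all $(A\perp B|C)\in\cJ$. We abbreviate $L_{\cI(\cG)}$ to $L_\cG$, and similarly for hypergraphs.

Steps (c1)--(c3) of Ref.~\cite{BMC}, run with constraints $\cJ$, compute the inequalities describing $\PM(\Gamma\cap L_\cJ)$. We call this the \emph{projection method}. It is \emph{valid} for $\cG$ if these inequalities hold on $\PM(\Gamma^*\cap L_\cG)$.

\section{Maximum entropy and the independence constraints of a marginal scenario}\label{sec:crit}

We first settle the question for probabilities and then pass to entropies.

\subsection{Probabilities}

\begin{theorem}\label{th:crit}
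A set $\cJ$ of independence relations is not falsifiable from $\cM$ if and only if $\cJ\subseteq\cI(\cM)$.
\end{theorem}

\textit{Proof.---} \emph{If.} Given $P$, choose $Q$ of largest entropy in the nonempty compact set of distributions with the same marginals on $\cM$. We show that $Q$ satisfies every $(A\perp B|C)\in\cI(\cM)$.

Let $U\supseteq A$ be the set of nodes reachable from $A$ in $[\cM]_2$ without meeting $C$, and let $W=[n]\setminus(U\cup C)\supseteq B$. No edge joins $U$ to $W$, so each hyperedge lies in $U\cup C$ or in $W\cup C$. For values $u,u'$ of $X_U$, $w,w'$ of $X_W$, and $c$ of $X_C$, put
\begin{equation}
\begin{aligned}
p&=Q(u,w,c), & q&=Q(u,w',c),\\
q'&=Q(u',w,c), & p'&=Q(u',w',c).
\end{aligned}
\end{equation}
Suppose that $pp'>qq'$. Then the four points are distinct and $p,p'>0$. Subtract a small $t>0$ from $p$ and $p'$, and add it to $q$ and $q'$. This preserves the marginals on $U\cup C$ and $W\cup C$, and hence those on $\cM$. The entropy is continuous at $t=0$, and for all small $t>0$
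\begin{equation}
\frac{dH}{dt}=\log\frac{(p-t)(p'-t)}{(q+t)(q'+t)}>0,
\end{equation}
contradicting the choice of $Q$. Exchanging $w$ and $w'$ rules out $pp'<qq'$ as well. Summing $pp'=qq'$ over $u',w'$ gives
\begin{equation}
Q(u,w,c)\,Q(c)=Q(u,c)\,Q(w,c),
\end{equation}
and summing out the variables in $U\setminus A$ and $W\setminus B$ gives Eq.~\eqref{eq:ci}.

\emph{Only if.} Let $(A\perp B|C)\in\cJ\setminus\cI(\cM)$, so that some path in $[\cM]_2$ joins $a\in A$ to $b\in B$ and avoids $C$. Define $P$ by setting all variables on the path equal to one fair coin and all others to $0$. Each edge of the path, and each node of $C$, lies in a hyperedge. Hence, in every distribution with the same marginals on $\cM$, $X_a=X_b$ is a fair coin and $X_C$ is constant. This violates $(A\perp B|C)$. $\square$

\medskip
The theorem carries over to countable alphabets, which we take to be initial segments of $\{0,1,\ldots\}$. The ``only if'' part is unchanged. For the ``if'' part, apply the finite case to the variables $\min(X_v,m)$ to obtain $Q_m$. Since $Q_m(X_v>r)\le P(X_v>r)$ for all $v,r,m$, the sequence is tight and has a subsequence converging in total variation. The limit has the marginals of $P$ and inherits the identities~\eqref{eq:ci}.

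\subsection{Entropies}

\begin{obs}\label{obs:cone}
If $\cJ\subseteq\cI(\cM)$, then $\PM(\Gamma^*\cap L_\cJ)=\PM(\Gamma^*)$.
\end{obs}

\textit{Proof.---} Write $h\in\Gamma^*$ as a limit of entropy vectors $h_m$. Th.~\ref{th:crit} gives entropy vectors $g_m\in L_\cJ$ with $\PM g_m=\PM h_m$. They are bounded, because $0\le g_m(S)\le\sum_v h_m(\{v\})$. Any limit point of $(g_m)$ lies in the closed set $\Gamma^*\cap L_\cJ$ and projects to $\PM h$. The other inclusion is trivial. $\square$

\section{Indistinguishability of causal structures}\label{sec:main}

We can now prove the theorem of Ref.~\cite{BMC}. We include in the statement the relations between cones that appear in the original proof. The final sentence is an addition.

\begin{theorem}\label{th:main}
Each pair $\cM,\cG$ falls under at least one of the following cases.
\begin{itemize}
\item[(i)] $\cI(\cG)\subseteq\cI(\cT_i)$ for some $i$.
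\item[(ii)] $\cI(\cT_i)\subseteq\cI(\cG)$ for all $i$.
\item[(iii)] $\cI(\cG)\not\subseteq\cI(\cT_i)$ for all $i$, and $\cI(\cT_j)\not\subseteq\cI(\cG)$ for some $j$.
\end{itemize}

In case (i), $\cG$ is not falsifiable, and
\begin{equation}\label{eq:casei}
\PM(\Gamma^*\cap L_\cG)=\PM(\Gamma^*)=\PM(\Gamma^*\cap L_{\cT_i}).
\end{equation}
The projection method with $\cI(\cT_i)$ is thus valid for $\cG$.

In case (ii), $\cG$ can be falsifiable. The projection method with $\cI(\cT_i)$ is valid for $\cG$, but these constraints are redundant given $\cI(\cG)$.

In case (iii), $\cG$ can be falsifiable, and the projection method with $\cI(\cG)\cup\cI(\cT_j)$ is in general not valid for $\cG$. Combining the constraints before or after projecting gives an inner or an outer approximation, respectively:
\begin{equation}\label{eq:caseiii}
\begin{split}
\PM(\Gamma^*\cap L_\cG\cap L_{\cT_j})\subseteq\PM(\Gamma^*\cap L_\cG)\qquad\\
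\subseteq\PM(\Gamma^*\cap L_{\cT_j})\cap\PM(L_\cG).
\end{split}
\end{equation}

In all cases, $\cG$ is falsifiable exactly when $\cI(\cG)\not\subseteq\cI(\cM)$.
\end{theorem}

Keeping only the minimal extensions $\cT_i$ gives the same three cases, since $\cI(\cT_i)$ can only shrink as edges are added.

\textit{Proof.---} Case (iii) says that (i) and (ii) both fail, so the list is exhaustive. The final sentence is Th.~\ref{th:crit}. By Eq.~\eqref{eq:mono} and Obs.~\ref{obs:cone}, the second equality in Eq.~\eqref{eq:casei} holds for every $i$, whatever $\cG$ is.

In case (i), Eq.~\eqref{eq:mono} gives $\cI(\cG)\subseteq\cI(\cM)$. Hence $\cG$ is not falsifiable, and Obs.~\ref{obs:cone} gives the first equality in Eq.~\eqref{eq:casei}. In case (ii), $L_\cG\subseteq L_{\cT_i}$, which gives both validity and redundancy. In case (iii), Eq.~\eqref{eq:caseiii} holds because $\PM$ preserves inclusions and $\PM(\Gamma^*\cap L_{\cT_j})=\PM(\Gamma^*)$.

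It remains to exhibit falsifiability and invalidity. Take $\cM=\{\{1,3\},\{2\}\}$, which is one of its own acyclic extensions. The graph without edges is in case (ii), and it is falsifiable because $(1\perp3)\notin\cI(\cM)$. Next let $\cG$ be the chain $1\to2\to3$, or its undirected version. Its only nontrivial relation is $(1\perp3|2)\notin\cI(\cM)$, while $(1\perp2)\in\cI(\cM)$. So $\cG$ is in case (iii) and is falsifiable. The combined constraints yield
\begin{equation}
I(1:3)\le I(1:2)+I(1:3|2)=0.
\end{equation}
But a fair coin $X_1=X_2=X_3$ satisfies $\cG$ and has $I(1:3)=1$. $\square$

\section{Examples and sharpness}\label{sec:ex}

One may ask whether the possibilities described in cases (ii) and (iii) occur for every pair $\cM,\cG$ outside case (i). We prove the universal versions that are true and give counterexamples to the others.

In this section only, we use the following standard fact \cite[Sec.~3.2.2]{Lauritzen}. Number the nodes of a DAG $\cG$ so that arrows point to larger nodes. Let $\Pa_k$ be the parents of $k$, and let $D_k=[k-1]\setminus\Pa_k$. Then $P$ satisfies $\cG$ if and only if $P(x)=\prod_kP(x_k|x_{\Pa_k})$, that is, if and only if $P$ satisfies
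\begin{equation}
\cJ_\cG=\{(k\perp D_k|\Pa_k):k\in[n]\}.
\end{equation}

\subsection{Falsifiability outside case (i)}

\begin{obs}\label{obs:always}
Suppose that case (i) fails.
\begin{itemize}
\item[(a)] If $\cG$ is a DAG, it is falsifiable.
\item[(b)] For any $\cG$, there are distributions on the hyperedges of $\cM$ that agree on overlaps and are not the marginals of a distribution satisfying $\cG$.
\end{itemize}
\end{obs}

The graph-theoretic content of (a) is the known chordality of minimal Bayesian networks for an undirected graph \cite[Sec.~4.5]{KF}. Part (b) uses the familiar frustrated cycle \cite{Vorobev,PR}.

\textit{Proof.---} (a) Suppose that $\cG$ is not falsifiable. By Th.~\ref{th:crit}, $\cJ_\cG\subseteq\cI(\cM)$. Choose an edge-maximal graph $\cK\supseteq[\cM]_2$ with $\cJ_\cG\subseteq\cI(\cK)$.

We claim that any two neighbors $u,v<w$ of a node $w$ are adjacent in $\cK$. Otherwise, adding the edge $uv$ creates, for some $k$, a path from $k$ to $D_k$ avoiding $\Pa_k$. Stop this path at its first node below $k$, which lies in $D_k$. It must still use $uv$, so $\max(u,v)\ge k$. Thus $w>k$ and $w\notin\Pa_k$. Replacing $uv$ by the detour through $w$ connects $k$ to $D_k$ in $\cK$ while avoiding $\Pa_k$, a contradiction.

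Applied to the largest node of a cycle, the claim shows that $\cK$ is chordal. Hence $\cK=[\cT_i]_2$ for some $i$. Now use Th.~\ref{th:crit} in both directions for the scenario $\cT_i$. The set $\cJ_\cG$ is not falsifiable from $\cT_i$, so neither is $\cG$, and therefore $\cI(\cG)\subseteq\cI(\cT_i)$. This is case (i).

(b) We may assume that $\cG$ is not falsifiable, so $\cI(\cG)\subseteq\cI(\cM)$. Since (i) fails, $[\cM]_2$ has a chordless cycle of length at least four. A hyperedge meets this cycle in nothing, in one node, or in one edge. Within each hyperedge, set the variables off the cycle to $0$. Let those on the cycle be fair coins, opposite across one fixed edge of the cycle and equal across the others. These distributions agree on overlaps and have no joint extension. $\square$

\medskip
Part (a) does not extend to MRFs. For undirected graphs, $\cI(\cK)\subseteq\cI(\cK')$ holds exactly when $\cK'\subseteq\cK$, because two nodes are separated by all the others exactly when they are not adjacent. Let $\cM$ be a 4-cycle, as in the Clauser-Horne-Shimony-Holt experiment, and let $\cG=[\cM]_2$. This pair is in case (ii) and not in case (i), yet $\cG$ is not falsifiable by Th.~\ref{th:crit}. The same happens in case (iii) when $\cM$ is a 5-cycle and $\cG$ is that cycle with one chord. Indeed, every chordal extension of the 5-cycle has at least two chords, and some such extension omits the chosen one.

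\subsection{Combining the constraints in case (iii)}

For joint distributions, adding $\cI(\cT_j)$ always changes the model. This is a special case of the completeness of graphical separation \cite{GP}, and it has a short direct proof.

\begin{obs}
If $\cI(\cT_j)\not\subseteq\cI(\cG)$, some distribution satisfies $\cG$ and violates $\cI(\cT_j)$.
\end{obs}

\textit{Proof.---} Enlarging the two sides of a relation as in the proof of Th.~\ref{th:crit}, we find $(U\perp W|C)\in\cI(\cT_j)\setminus\cI(\cG)$ with $U\cup W\cup C=[n]$. A shortest unblocked path in $\cG$ from $U$ to $W$, with ends $u$ and $w$, has all its inner nodes in $C$. They must be colliders, and colliders cannot be consecutive. So the path is a single edge or has the form $u\to c\leftarrow w$. In the first case let $X_u=X_w$ be a fair coin. In the second let $X_u,X_w$ be independent fair coins and $X_c=X_u\oplus X_w$. Set all other variables to $0$. This distribution violates $(U\perp W|C)$. It satisfies a DAG $\cG$ by factorization, and an undirected $\cG$ because its two nonconstant variables are adjacent. $\square$

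\medskip
The change need not be visible in the marginals. Take $\cM=\{\{1,2\},\{3\}\}$ and let $\cG$ have a single edge, joining $2$ and $3$. This is case (iii). However, any distribution satisfying $\cG$ has the same marginals on $\cM$ as a product distribution, which satisfies every independence relation.

\subsection{An entropic witness}

Whenever $\cG$ is falsifiable, entropies detect it. Let $(A\perp B|C)\in\cI(\cG)\setminus\cI(\cM)$, and let $a=v_0,\ldots,v_\ell=b$ be the path in the proof of Th.~\ref{th:crit}. On $\Gamma\cap L_\cG$ we have $H(a|C)=H(a|b,C)\le H(a|b)$, and hence $H(a)\le H(a|b)+H(C)$. Chaining conditional entropies in the manner of Braunstein and Caves \cite{BC} gives
\begin{equation}\label{eq:witness}
H(a)\le\sum_{k=1}^{\ell}H(v_{k-1}|v_k)+\sum_{c\in C}H(c).
\end{equation}
Every term is observable, and the coin on the path violates the inequality by one bit. By Obs.~\ref{obs:cone}, the projection method with $\cI(\cT_i)$ alone returns only inequalities that hold for all distributions, so it always misses Eq.~\eqref{eq:witness}.

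\section{Conclusion}\label{sec:concl}

The theorem of Budroni, Miklin, and Chaves follows from one perturbation of a maximum entropy distribution and one coin copied along a path. The same argument replaces the comparison with all acyclic extensions by a comparison with the single graph $[\cM]_2$. For Bayesian networks the two tests agree, while for MRFs the latter recognizes further structures that cannot be falsified.

Vorob'ev's construction remains useful for other purposes: it gives a closed formula, and it applies to marginals that are only known to agree on overlaps. Our argument is also specific to classical variables. For density operators, compatible marginals need not admit any Markov completion \cite{LZ}, so a quantum counterpart of Th.~\ref{th:crit} would have to take a different form.

\end{document}
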